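\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon_{\mathrm{pois}}}
\newcommand{\eb}{\varepsilon_{\mathrm{byz}}}
\newcommand{\gen}{\mathcal{E}_{\mathrm{gen}}}
\allowdisplaybreaks

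\title{Optimal Stability Bounds for Robust Distributed Learning:\\
Byzantine Failures Impose a Floor, Data Poisoning Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $f$ of $n$ workers misbehave, the known uniform stability bounds for robust gradient descent on general convex losses contain a term of order at least $f/n$, which does not decrease with the local sample size $m$. Boudou et al.\ proved that this term is real for the SMEA aggregation rule, under both data poisoning and Byzantine failures. We ask: \emph{how much of it is forced on every algorithm?} For Lipschitz losses that are convex or strongly convex, and for every $1\le f<n/2$, we determine the best uniform stability of a resilient algorithm up to absolute constants. It scales as
\textit{(i)} $\varTheta\big(\frac{1}{(n-2f)m}\big)$ under data poisoning, and as
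\textit{(ii)} $\varTheta\big(\frac fn\big)$ under Byzantine workers who see the honest gradients.
Given a bound on the heterogeneity, one deterministic algorithm attains both rates and the optimal order of optimization error, in any dimension and without smoothness. The two threat models are therefore separated by a factor $\varTheta(m\min\{f,n-2f\})$, which is unbounded even with a single misbehaving worker. We also prove an unbounded separation in generalization error.
\end{abstract}

\section{Introduction}\label{sec:intro}

A server that trains a model with $n$ workers may have to tolerate $f$ misbehaving ones. Under \emph{data poisoning}, these workers run the protocol on corrupted data. Under \emph{Byzantine failures}, they send whatever they like. The two models allow essentially the same optimization error \citep{farhadkhani24}.

\citet{boudou25} showed that uniform stability can tell the models apart. They studied gradient descent (GD) and its stochastic version with the aggregation rule SMEA. On smooth convex losses, misbehaving workers add to the normalized stability a term $\varTheta(\frac{f}{n-f})$ under poisoning. Under Byzantine failures the term is $\Omega\big(\sqrt{f/(n-2f)}\big)$ when $f\ge n/3$. This separation concerns one rule, and it exceeds a constant factor only as $f/n\to1/2$. Both terms also persist however large the local datasets are.

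To remove the poisoning term, they proposed looking for a robust rule that preserves co-coercivity. They later proved that only affine rules do so in dimension two or more \citep{boudou26a}. This suggests that robustness has a fixed price in stability under either threat. We show that the price is unavoidable under Byzantine failures and avoidable under poisoning.

\paragraph{Summary of our contributions.}
(1) We construct a Byzantine-resilient algorithm whose stability under poisoning is of order $\frac1{(n-2f)m}$. When $f/n$ is bounded away from $1/2$, this is the rate of learning without attackers.
(2) We prove that no resilient algorithm does better, and that the best rate under Byzantine failures is $f/n$. The same algorithm attains it (Section~\ref{sec:stability} and Table~\ref{tab}).
(3) We show that Byzantine workers can force a generalization error of order $\frac fn\cdot\frac1{\sqrt{nm}}$ on every resilient algorithm, whereas a rate proportional to $1/m$ is achievable under poisoning (Section~\ref{sec:gen}).

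\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Algorithm & Regime & Byzantine failures & Data poisoning\\
\midrule
GD with SMEA & $f<n/3$ & $\Omega(f/n)$, $\cO(\sqrt{f/n})$ & $\varTheta(f/n)$\\
GD with SMEA & $f\ge n/3$ & $\Omega\big(\sqrt{f/(n-2f)}\big)$ & $\varTheta(f/n)$\\
\midrule
Best resilient algorithm & $1\le f<n/2$ & $\varTheta(f/n)$ & $\varTheta\big(\frac1{(n-2f)m}\big)$\\
\bottomrule
\end{tabular}
\caption{Uniform stability on convex losses, divided by $\tau C^2$ (see Section~\ref{sec:prelim}). The first two rows are due to \citet{boudou25}. The last row is Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setting.}
Throughout, $1\le f<n/2$ and
\[
h=n-f,\qquad s=n-2f,\qquad \alpha=f/n,\qquad \kappa=f/s .
\]
The honest workers form an unknown set $\cH\subset[n]$ of size $h$. Each worker holds $m$ samples from a set $\cZ$, and $\cS$ denotes the honest data. Parameters lie in a closed convex set $\Theta\subset\R^d$, with a given starting point $\theta_0\in\Theta$. For every $z\in\cZ$, the loss $\ell(\cdot;z)$ is convex and differentiable, and $\|\nabla\ell(\cdot;z)\|\le C$ on $\Theta$. Norms are Euclidean. We do not assume Lipschitz gradients.

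Let $\hR_i$ be the empirical risk of worker $i$, and let $\hR_\cH=\frac1h\sum_{i\in\cH}\hR_i$. When the honest samples are independent and those of worker $i$ have law $p_i$, the population risk is $R_\cH=\E_\cS\hR_\cH$. We treat two cases together, using a horizon $\tau$ and a benchmark $\hR^\star$.
\begin{itemize}
\item \emph{Strongly convex case.} Each $\ell(\cdot;z)$ is $\mu$-strongly convex, $\tau=1/\mu$, and $\hR^\star=\min_\Theta\hR_\cH$.
\item \emph{Convex case.} Here $\tau>0$ is arbitrary, and $\hR^\star=\min_{u\in\Theta}\{\hR_\cH(u)+\frac1{2\tau}\|u-\theta_0\|^2\}$.
\end{itemize}
The second benchmark is the usual guarantee for $T$ steps of GD with step size $\gamma$ on a smooth loss, with $\tau=\gamma T$. Thus $\tau C^2$ is the scale $C^2/\mu$ or $\gamma C^2T$ in the bounds of \citet{boudou25}.

\paragraph{Threat models.}
An algorithm is any protocol, possibly randomized, that is not told $\cH$ and outputs some $\hat\theta\in\Theta$.

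\emph{Data poisoning.} The workers outside $\cH$ follow the protocol on datasets in $\cZ^m$. As in \citet{boudou25}, these datasets may depend on the laws $p_i$ but not on the realized $\cS$.

\emph{Byzantine failures.} The workers outside $\cH$ follow an arbitrary joint strategy. Our upper bounds allow them to know all of $\cS$. Our lower bounds assume only that they see the gradients $(\nabla\hR_i(\theta_0))_{i\in\cH}$ before acting. An eavesdropper has this information whenever the first round collects full gradients, as GD does. The lower bounds do not cover an attacker from whom these gradients are hidden by noise or subsampling.

\paragraph{Resilience.}
Let $0<G\le C$. We say that $\cS$ has \emph{heterogeneity at most $G$} if
\begin{equation}\label{eq:het}
\frac1h\sum_{i\in\cH}\|\nabla\hR_i(\theta)-\nabla\hR_\cH(\theta)\|^2\le G^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
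This is the standard assumption \citep{karimireddy22,allouah23}.

\begin{definition}
An algorithm is \emph{$(G,\rho)$-resilient} under a threat model if $\E\,\hR_\cH(\hat\theta)-\hR^\star\le\rho$ for every $\cH$, every $\cS$ satisfying \eqref{eq:het}, and every attack in that model.
\end{definition}

The benchmark error is $\rho$ of order $\kappa\tau G^2$ (see Remark~\ref{rem:opt}). Plain averaging is stable under poisoning, but it can have error of order $\alpha^2\tau C^2$ even when all honest datasets coincide. The difficulty is to be stable and resilient at once.

\paragraph{Stability under misbehaving workers.}
\begin{definition}
The \emph{uniform stability} of an algorithm under a threat model is
\[
\sup\ \E\big[\ell(\hat\theta(\cS);z)-\ell(\hat\theta(\cS');z)\big].
\]
The supremum runs over $\cH$, over $z\in\cZ$, over honest datasets $\cS,\cS'$ that differ in one sample, and over attacks. Both runs use the same poisoned data, or the same Byzantine strategy. We write $\ep$ and $\eb$ for the two values.
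\end{definition}

The datasets in this definition need not satisfy \eqref{eq:het}. The generalization error is $\gen=\E[R_\cH(\hat\theta)-\hR_\cH(\hat\theta)]$, where the expectation includes $\cS$.

\begin{proposition}[\citealp{bousquet02}; \citealp{boudou25}, Proposition 2.5]\label{prop:gen}
Under either threat model, $|\gen|$ is at most the uniform stability.
\end{proposition}

\section{Optimal Stability of Robust Distributed Learning}\label{sec:stability}

Our main result is the following. All constants in $\cO$, $\Omega$ and $\varTheta$ are absolute.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following holds in both cases of Section~\ref{sec:prelim}, for all $1\le f<n/2$ and $m\ge1$, whenever $K\kappa\tau G^2\le\rho\le\tau C^2/128$.
\begin{enumerate}
\item[(i)] For every loss, a deterministic algorithm $\cA^\star$ is $(G,\rho)$-resilient under Byzantine failures and satisfies
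\[
\ep=\cO\Big(\frac{\tau C^2}{(n-2f)m}\Big),\qquad \eb=\cO\Big(\frac{\tau C^2f}{n}\Big).
\]
\item[(ii)] There is a smooth one-dimensional loss on which every algorithm that is $(G,\rho)$-resilient, even only under poisoning, satisfies
\[
\ep\ge\frac{\tau C^2}{12(n-2f)m},\qquad \eb\ge\frac{\tau C^2f}{36n}.
\]
\end{enumerate}
\end{theorem}

The theorem combines Theorems~\ref{thm:res}--\ref{thm:pois-lb}. We describe $\cA^\star$ first and then treat each threat model. Complete proofs are in the appendix.

\subsection{The Algorithm}\label{sec:algo}

\paragraph{A Lipschitz aggregation rule.}
For $x\in\R^n$ with sorted entries $x_{(1)}\le\dots\le x_{(n)}$ and $1\le k\le h$, let
\[
Q_k(x)=\frac1k\sum_{j=h-k+1}^{h}x_{(j)} .
\]
In particular, $Q_s$ is the trimmed mean. Put $q=\min\{f,s\}$. For points $y=(y_1,\dots,y_n)$ in $\R^d$, define
\[
r_i=Q_s\big((\|y_i-y_j\|)_{j\in[n]}\big),\qquad \lambda=Q_q(r),\qquad
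w_i=\min\Big\{1,\frac{\lambda}{r_i}\Big\},\qquad F(y)=\frac{\sum_iw_iy_i}{\sum_iw_i},
\]
with $w_i=1$ if $r_i=0$.

\begin{lemma}\label{lem:F}
Let $\bar y=\frac1h\sum_{i\in\cH}y_i$ and $\sigma^2=\frac1h\sum_{i\in\cH}\|y_i-\bar y\|^2$.
\begin{enumerate}
\item[(i)] $\|F(y)-\bar y\|\le14\sqrt\kappa\,\sigma$.
\item[(ii)] If all $n$ points lie in a ball of radius $b$, then $\|F(y)-\bar y\|\le18\alpha b$.
\item[(iii)] Fix $a\in[n]$ and $\delta,\zeta\ge0$. If $\|y_i-y_i'\|\le\delta+\zeta\one_{i=a}$ for all $i$, then
\[
\|F(y)-F(y')\|\le(1+192\alpha)\delta+207\zeta/s .
\]
\end{enumerate}
\end{lemma}

\paragraph{Proximal queries.}
Let $\prox_{\gamma R}(\theta)=\arg\min_{y\in\Theta}\{R(y)+\frac1{2\gamma}\|y-\theta\|^2\}$. In a \emph{query at $(\theta,\gamma)$}, worker $i$ is asked for $\prox_{\gamma\hR_i}(\theta)$. The server replaces a reply by $\theta$ if it is missing, lies outside $\Theta$, or is farther than $\gamma C$ from $\theta$. This never affects a worker who follows the protocol (Lemma~\ref{lem:prox}).

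\paragraph{Algorithm $\cA^\star$, strongly convex case.}
Set $\gamma=400\alpha/\mu$ and $B=\gamma G\sqrt{n/s}$.

\emph{Phase I.} Let $T\ge0$ be the least integer with $(1+\gamma\mu)^T\ge C^2/(\kappa G^2)$. For $t=0,\dots,T-1$, query at $(\theta_t,\gamma)$ and let $\theta_{t+1}$ be $F$ applied to the replies.

\emph{Phase II.} Let $x_0=\theta_T$, $N=\lceil2\log_2(C/G)\rceil$, $\gamma_k=2^{-k}\gamma$ and $\Lambda_k=100B(2/3)^k$. For $k=0,\dots,N-1$, query at $(x_k,\gamma_k)$. Let $y_{i,k}$ be the replies and $r_{i,k}$ their trimmed distances, as defined above. Set
\begin{gather}
c_{i,k}=\frac{r_{i,k}+\frac1{100}\|y_{i,k}-x_k\|}{\Lambda_k},\qquad
u_{i,k}=\Big(1-\sum_{j\le k}c_{i,j}\Big)_+,\label{eq:charge}\\
x_{k+1}=x_k+\frac1n\sum_{i=1}^nu_{i,k}(y_{i,k}-x_k).\label{eq:step}
\end{gather}
Output $x_N$. We call $c_{i,k}$ a \emph{charge} and $u_{i,k}$ the remaining \emph{credit} of worker $i$.

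\paragraph{Algorithm $\cA^\star$, convex case.}
Apply the above to $\ell(\theta;z)+\frac1{2\tau}\|\theta-\theta_0\|^2$ on $\{\theta\in\Theta:\|\theta-\theta_0\|\le\tau C\}$, with $\mu=1/\tau$ and with $2C$ in place of $C$.

\medskip
All updates are convex combinations, so the iterates stay in $\Theta$. There are $\cO(\frac nf\log\frac{nC}G)$ rounds. Each takes $\cO(n^2(d+\log n))$ arithmetic operations at the server, besides membership tests for $\Theta$, and one exact proximal step per worker.

\begin{theorem}\label{thm:res}
$\cA^\star$ is $(G,K\kappa\tau G^2)$-resilient under Byzantine failures, with $K=5\cdot10^6$.
\end{theorem}
\begin{proof}[Proof sketch]
Phase I is inexact GD on the average of the honest Moreau envelopes. This average is within $\gamma G^2/2=\cO(\kappa G^2/\mu)$ of the envelope of $\hR_\cH$. A point that nearly minimizes the envelope can still have a large risk, because $\hR_\cH$ may be steep nearby. Phase II repairs this by halving the smoothing in each round. Its cost in round $k$ is $\cO(\Lambda_k^2/\gamma_k)$, which decreases geometrically.
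\end{proof}

\subsection{The Case of Byzantine Failures}

\textbf{Upper bound.} All accepted replies lie in a ball of radius $\gamma C$. By Lemma~\ref{lem:F}(ii), the attacker then shifts a step of Phase I by only $\cO(\alpha\gamma C)$.

\begin{theorem}\label{thm:byz-ub}
$\cA^\star$ satisfies $\eb=\cO(\alpha\tau C^2)$.
\end{theorem}

\noindent\textbf{Lower bound.} All our lower bounds use the loss
\begin{equation}\label{eq:hard}
\ell(\theta;z)=z\theta+\tfrac\mu2\theta^2,\qquad |\theta|\le\omega:=\tau C/2,\qquad |z|\le C/2,\qquad\theta_0=0,
\end{equation}
where $\mu=1/\tau$ in the strongly convex case and $\mu=0$ in the convex case.

\begin{theorem}\label{thm:byz-lb}
On \eqref{eq:hard}, every algorithm that is $(G,\tau C^2/128)$-resilient under poisoning has $\eb\ge\alpha\tau C^2/36$.
\end{theorem}
\begin{proof}[Proof sketch]
Switch all data from $-C/2$ to $C/2$, at most $f$ workers at a time. The mean output moves by $\Omega(\omega)$ in total, so some block moves it by $\Omega(\alpha\omega)$. Corrupt this block. As in the attack of \citet{boudou25}, one honest sample then triggers the switch.
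\end{proof}

\subsection{The Case of Data Poisoning}

\textbf{Upper bound.} The next theorem is the core of the paper.

\begin{theorem}\label{thm:pois-ub}
$\cA^\star$ satisfies $\ep=\cO\big(\tau C^2/(sm)\big)$.
\end{theorem}
\begin{proof}[Proof sketch]
Every proximal map, honest or poisoned, contracts by the factor $1/(1+\gamma\mu)$. The rule $F$ expands by at most $1+192\alpha$. Hence Phase I is a contraction for $\gamma\mu=400\alpha$. This is also the amount of smoothing whose bias is of the order of the unavoidable optimization error.

In Phase II the contraction fades as $\gamma_k\to0$, and repeated use of $F$ could lose a constant factor in every round. The credits prevent this. The expansion caused by a worker in round $k$ is at most proportional to the charge it pays in that round. A worker with positive credit has paid less than $1$ in total. The product of all expansion factors is therefore bounded, for any number of rounds and for arbitrary data.
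\end{proof}

\noindent\textbf{Lower bound.} The denominator $n-2f$ cannot be improved, because $n-2f$ workers can decide which of two groups of size $f$ belongs to the honest majority.

\begin{theorem}\label{thm:pois-lb}
On \eqref{eq:hard}, every algorithm that is $(G,\tau C^2/128)$-resilient under poisoning has $\ep\ge\tau C^2/(12sm)$.
\end{theorem}

\noindent\textbf{Unknown heterogeneity.} The algorithm $\cA^\star$ takes $G$ as an input. A simpler variant does not, and it keeps the same stability rate when $f=\cO(n/\log(nm))$.

\begin{proposition}\label{prop:agn}
In $\cA^\star$, take the least $T$ with $(1+\gamma\mu)^T\ge nm$, take $N=\lceil\log_2(nm)\rceil$, and replace \eqref{eq:charge}--\eqref{eq:step} by $x_{k+1}=F(y_{1,k},\dots,y_{n,k})$. For every $G$, this algorithm is $(G,\rho)$-resilient under Byzantine failures, and
\[
\rho=\cO\Big(\kappa\tau G^2+\frac{\tau C^2}{nm}\Big),\qquad
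\ep=\cO\Big((2nm)^{300\alpha}\,\frac{\tau C^2}{sm}\Big).
\]
\end{proposition}

\paragraph{The gap between the threat models.}
In the strongly convex case, \citet[Theorem 3.3]{boudou25} prove $\ep\le\frac{2C^2}\mu\big(\frac fs+\frac1{sm}\big)$ for SMEA. Theorem~\ref{thm:pois-ub} keeps only the second term, which is smaller by a factor $fm$. Since $n/3\le\max\{f,s\}\le n$, the ratio of the two optimal rates in Theorem~\ref{thm:main} is
\[
\varTheta(mfs/n)=\varTheta\big(m\min\{f,\,n-2f\}\big).
\]
The attackers in Theorem~\ref{thm:byz-lb} follow the protocol on valid data. They only choose between two poisonings after seeing the honest gradients. This single adaptive choice accounts for the entire gap.

\section{Generalization Gap}\label{sec:gen}

Under poisoning, the stability bound gives a fast rate.

\begin{corollary}\label{cor:pop}
For all laws $p_i$ and all poisoning attacks, $\cA^\star$ has $|\gen|=\cO(\tau C^2/(sm))$. If \eqref{eq:het} fails with probability $\pi$, then in the strongly convex case every $u\in\Theta$ satisfies
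\[
\E R_\cH(\hat\theta)-R_\cH(u)\le\cO\Big(\kappa\tau G^2+\frac{\tau C^2}{sm}+\pi\tau C^2\Big).
\]
In the convex case the same bound holds with $\|u-\theta_0\|^2/(2\tau)$ added.
\end{corollary}

A lower bound on stability does not by itself bound the generalization error from below, so we argue directly. We require resilience at the heterogeneity level $C/\sqrt m$, which sampling fluctuations alone can produce.

\begin{theorem}\label{thm:gen}
Let $G\ge C/\sqrt m$. On \eqref{eq:hard}, for every algorithm that is $(G,\tau C^2/128)$-resilient under poisoning, there are an honest set, laws $p_i$ and a Byzantine attack such that
\[
|\gen|\ge\frac{\tau C^2}{1152}\cdot\frac fn\cdot\frac1{\sqrt{(n-f)m}} .
\]
\end{theorem}

This exceeds the worst-case generalization error of $\cA^\star$ under poisoning by a factor $\Omega\big(\min\{f,s\}\sqrt{m/n}\big)$. The factor is unbounded in $m$ for all $f$ and $n$, and it grows like $\sqrt{nm}$ for any fixed fraction $f/n\in(0,1/2)$. For comparison, \citet[Theorem 4.2]{boudou25} obtain the factor $\Omega(h/\sqrt{fs})$ for SMEA, with $m=1$ and $f\ge n/3$. That factor is constant for a fixed fraction.

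\section{Related Work}

Our framework and question come from \citet{boudou25}, who build on \citet{bousquet02} and \citet{hardt16}. \citet{ye24} study stability under Byzantine failures in decentralized learning. \citet{boudou26b} analyze robust GD with privacy noise. They show that enough noise restores stability by hiding individual samples from the attacker. Our algorithm adds no noise.

The closest later work is \citet{boudou26a}. Besides their impossibility theorem, they show that the coordinate-wise trimmed mean preserves monotonicity for separable losses. They also observe that a Lipschitz rule applied to smooth losses violates monotonicity by a bounded amount. Phase I exploits the same effect, with the smoothing chosen so that strong convexity absorbs the violation. Our results are consistent with their theorem, since $F$ is not claimed to preserve monotonicity.

Several ingredients of $\cA^\star$ are known. Local proximal steps are those of FedProx \citep{li20}, and stability arguments for them without attackers appear in \citet{yuan22} and \citet{sun24}. Lemma~\ref{lem:het} is a centered form of the bias bound for proximal averages in \citet{yu13}. Scoring a point by its distances to the others goes back at least to Krum \citep{blanchard17}, and the weights $w_i$ resemble those of centered clipping \citep{karimireddy21}. Filtering workers by their accumulated deviations was used by \citet{alistarh18}, and geometrically shrinking steps by \citet{feldman20}. To our knowledge, using accumulated charges to bound the total expansion of a run is new, as are the resulting stability rates.

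\section{Conclusion}

We determined the optimal uniform stability of resilient convex learning under both threat models, for every number of misbehaving workers below $n/2$. Byzantine workers who see the honest gradients impose a floor of order $f/n$. Poisoned workers only reduce the effective sample size from $nm$ to $(n-2f)m$.

\paragraph{Practical implications.}
\citet{boudou25} suggest making workers commit to their data and prove that they follow the protocol. Our results quantify the possible gain. They also show that the commitment must be made before any honest gradient is revealed. These are statements about rates: we have not optimized the constants, and the one arising from Phase II in Theorem~\ref{thm:pois-ub} is very large.

\paragraph{Future work.}
Three questions are not settled here.
\textit{(i)} Can the exact rates be attained without knowing $G$ when $f/n$ is a constant?
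\textit{(ii)} Can \eqref{eq:het} be weakened to a bound on the largest eigenvalue of the gradient covariance, which suffices for SMEA?
\textit{(iii)} Is the lower bound of Theorem~\ref{thm:gen} tight?

\begin{thebibliography}{99}\small
\bibitem[Alistarh et~al.(2018)]{alistarh18} D.~Alistarh, Z.~Allen-Zhu, J.~Li. Byzantine stochastic gradient descent. \emph{NeurIPS}, 2018.
\bibitem[Allouah et~al.(2023)]{allouah23} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem[Blanchard et~al.(2017)]{blanchard17} P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
\bibitem[Boudou et~al.(2025)]{boudou25} T.~Boudou, B.~Le~Bars, N.~Gupta, A.~Bellet. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. arXiv:2506.18020, 2025; \emph{ICML}, 2026.
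\bibitem[Boudou et~al.(2026a)]{boudou26a} T.~Boudou, B.~Le~Bars, N.~Gupta, A.~Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
\bibitem[Boudou et~al.(2026b)]{boudou26b} T.~Boudou, B.~Le~Bars, N.~Gupta, A.~Bellet. Unveiling the non-monotonic effect of privacy on generalization under Byzantine robustness. arXiv:2607.01492, 2026.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet02} O.~Bousquet, A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Farhadkhani et~al.(2024)]{farhadkhani24} S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.
\bibitem[Feldman et~al.(2020)]{feldman20} V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
\bibitem[Hardt et~al.(2016)]{hardt16} M.~Hardt, B.~Recht, Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
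\bibitem[Karimireddy et~al.(2021)]{karimireddy21} S.~P. Karimireddy, L.~He, M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem[Karimireddy et~al.(2022)]{karimireddy22} S.~P. Karimireddy, L.~He, M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
\bibitem[Li et~al.(2020)]{li20} T.~Li, A.~K. Sahu, M.~Zaheer, M.~Sanjabi, A.~Talwalkar, V.~Smith. Federated optimization in heterogeneous networks. \emph{MLSys}, 2020.
\bibitem[Sun et~al.(2024)]{sun24} Z.~Sun, X.~Niu, E.~Wei. Understanding generalization of federated learning via stability: Heterogeneity matters. \emph{AISTATS}, 2024.
\bibitem[Ye and Ling(2024)]{ye24} H.~Ye, Q.~Ling. Generalization error matters in decentralized learning under Byzantine attacks. arXiv:2407.08632, 2024.
\bibitem[Yu(2013)]{yu13} Y.~Yu. Better approximation and faster algorithm using the proximal average. \emph{NeurIPS}, 2013.
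\bibitem[Yuan and Li(2022)]{yuan22} X.-T. Yuan, P.~Li. On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond. arXiv:2206.05187, 2022.
\end{thebibliography}

\appendix

\section*{Organization of the appendix}
Appendix~\ref{app:prox} collects facts on proximal maps, and Appendix~\ref{app:F} analyzes the rule $F$. Appendices~\ref{app:ub} and~\ref{app:lb} prove the upper and lower bounds of Section~\ref{sec:stability}. Appendix~\ref{app:gen} proves the results of Section~\ref{sec:gen}.

\section{Proximal Maps and Moreau Envelopes}\label{app:prox}

For a convex differentiable $R$ and $\theta\in\R^d$, a point $y\in\Theta$ equals $\prox_{\gamma R}(\theta)$ if and only if
\begin{equation}\label{eq:vi}
\langle\gamma\nabla R(y)+y-\theta,\ x-y\rangle\ge0\qquad\text{for all }x\in\Theta .
\end{equation}
In this section $\gamma>0$ is arbitrary. The first lemma is standard.

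\begin{lemma}\label{lem:prox}
Let $R,R'$ be differentiable and $\mu$-strongly convex on $\Theta$, with $\mu\ge0$ and $\|\nabla R-\nabla R'\|\le\eta$ on $\Theta$.
\begin{enumerate}
\item[(i)] $\|\prox_{\gamma R}(\theta)-\prox_{\gamma R'}(\theta')\|\le(\|\theta-\theta'\|+\gamma\eta)/(1+\gamma\mu)$.
\item[(ii)] If $y=\prox_{\gamma R}(\theta)$ and $y'=\prox_{\gamma R}(\theta')$, then $\langle y-y',(\theta-y)-(\theta'-y')\rangle\ge0$. In particular, the residual $\theta-\prox_{\gamma R}(\theta)$ is $1$-Lipschitz in $\theta$.
\item[(iii)] If $\theta\in\Theta$ and $\|\nabla R\|\le C$ on $\Theta$, then $\|\prox_{\gamma R}(\theta)-\theta\|\le\gamma C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y,y'$ be the two points in (i). Apply \eqref{eq:vi} to each, with the other as $x$, and add the results. Strong convexity gives
\[
(1+\gamma\mu)\|y-y'\|^2\le\langle\theta-\theta',y-y'\rangle+\gamma\eta\|y-y'\| .
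\]
This proves (i), and with $\eta=0$ it proves the inequality in (ii). The two vectors in that inequality sum to $\theta-\theta'$, so each has norm at most $\|\theta-\theta'\|$. For (iii), take $x=\theta$ in \eqref{eq:vi}.
\end{proof}

Let $M_\gamma(\theta)=\min_{y\in\Theta}\{\hR_\cH(y)+\frac1{2\gamma}\|y-\theta\|^2\}$. Let $\overline M_\gamma(\theta)$ be the average over $i\in\cH$ of the same minimum with $\hR_i$ in place of $\hR_\cH$.

\begin{lemma}\label{lem:het}
Assume \eqref{eq:het} and $\mu$-strong convexity. Let $y_i=\prox_{\gamma\hR_i}(\theta)$ and $p=\prox_{\gamma\hR_\cH}(\theta)$. Then
\[
\frac1h\sum_{i\in\cH}\|y_i-p\|^2\le\frac{\gamma^2G^2}{(1+\gamma\mu)^2},\qquad
M_\gamma(\theta)\le\overline M_\gamma(\theta)+\frac{\gamma G^2}2 .
\]
\end{lemma}
\begin{proof}
Put $v_i=\nabla\hR_i(p)-\nabla\hR_\cH(p)$. By \eqref{eq:vi}, $p=\prox_{\gamma\hR_i}(\theta+\gamma v_i)$. Hence $\|y_i-p\|\le\gamma\|v_i\|/(1+\gamma\mu)$, and \eqref{eq:het} at $p$ gives the first claim.

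Let $\Phi_i(y)=\hR_i(y)+\frac1{2\gamma}\|y-\theta\|^2$. By \eqref{eq:vi} for $p$, we have $\langle\nabla\Phi_i(p),y_i-p\rangle\ge\langle v_i,y_i-p\rangle$. Therefore
\[
\Phi_i(y_i)\ge\Phi_i(p)+\langle v_i,y_i-p\rangle+\frac{\|y_i-p\|^2}{2\gamma}\ge\Phi_i(p)-\frac\gamma2\|v_i\|^2 .
\]
Averaging over $\cH$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:half}
Let $p=\prox_{\gamma\hR_\cH}(x)$ and $x^+=p+t(x-p)+e$, with $0\le t\le3/5$. Then
\[
\|x^+-\prox_{(\gamma/2)\hR_\cH}(x^+)\|\le\tfrac35\|x-p\|+\|e\|,\qquad
M_{\gamma/2}(x^+)\le M_\gamma(x)+\frac{4\|e\|^2}\gamma .
\]
\end{lemma}
\begin{proof}
Put $v=x-p$. By \eqref{eq:vi}, the map $\prox_{(\gamma/2)\hR_\cH}$ sends $p+v/2$ to $p$. Let $g$ be its residual at $p+tv$. Lemma~\ref{lem:prox}(ii) gives $\langle tv-g,\ g-v/2\rangle\ge0$. So $g$ lies in the ball with diameter $[v/2,tv]$, and $\|g\|\le\max\{t,1/2\}\|v\|$. The residual is $1$-Lipschitz, which proves the first claim.

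For the second claim, use $y=p$ in the definition of $M_{\gamma/2}(x^+)$, together with the inequality $(\frac35\|v\|+\|e\|)^2\le\frac12\|v\|^2+4\|e\|^2$.
\end{proof}

\section{Properties of the Aggregation Rule}\label{app:F}

We use three facts on order statistics.
\begin{enumerate}
\item[(Q1)] $Q_k$ is nondecreasing in each coordinate, and adding a constant to all coordinates adds it to $Q_k$. Raising one coordinate by $t$ raises $Q_k$ by at most $t/k$. Indeed, no order statistic decreases, and their sum grows by $t$.
\item[(Q2)] $Q_s(-x)=-Q_s(x)$, since $Q_s$ averages the ranks $f+1,\dots,n-f$.
\item[(Q3)] $Q_k(x)\le(\frac1k\sum_{i\in\cH}x_i^2)^{1/2}$. Indeed, for $j\le h$, the entry $x_{(j)}$ is at most the $j$th smallest entry indexed by $\cH$. The claim follows by Cauchy--Schwarz.
\end{enumerate}

\begin{lemma}\label{lem:r}
The trimmed distances satisfy the following for all $i,j\in[n]$.
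\begin{enumerate}
\item[(i)] $\|y_i-y_j\|\le r_i+r_j$.
\item[(ii)] If $\frac1h\sum_{l\in\cH}\|y_l-p\|^2\le\sigma^2$, then $\big|r_i-\|y_i-p\|\big|\le\sigma\sqrt{n/s}$.
\item[(iii)] If $\|y_l-y'_l\|\le\delta+\zeta\one_{l=a}$ for all $l$, then $|r_i-r_i'|\le2\delta+\zeta/s+\zeta\one_{i=a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply $Q_s$ over $l$ to $\|y_i-y_l\|\ge\|y_i-y_j\|-\|y_j-y_l\|$, using (Q1) and (Q2).

(ii) The number $\|y_i-y_l\|$ lies between $\|y_i-p\|-\|y_l-p\|$ and $\|y_i-p\|+\|y_l-p\|$. Apply $Q_s$ over $l$, and use (Q1)--(Q3).

(iii) For $i\ne a$, the distances from $y_i$ change by at most $2\delta$, except for one that changes by at most $2\delta+\zeta$. For $i=a$, they all change by at most $2\delta+\zeta$. Apply (Q1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Let $W=\sum_iw_i$ and $\varrho_i=\max\{r_i,\lambda\}$. Then $w_i\varrho_i=\lambda$, including when $\lambda=0$. Since $\lambda\ge r_{(h-q+1)}$, at most $f+q\le2f$ weights differ from $1$. Thus $W\ge h-q=\max\{f,s\}\ge n/3$. Also $\alpha/q\le1/s$, as one checks separately for $q=f$ and $q=s$. We have
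\begin{equation}\label{eq:dec}
W(F(y)-\bar y)=\sum_{i\notin\cH}w_i(y_i-\bar y)-\sum_{i\in\cH}(1-w_i)(y_i-\bar y).
\end{equation}

(i) Lemma~\ref{lem:r}(ii) with $p=\bar y$, together with (Q1) and (Q3), gives $\lambda\le\sigma\sqrt{n/q}+\sigma\sqrt{n/s}$. Hence
\[
w_i\|y_i-\bar y\|\le\lambda+\sigma\sqrt{n/s}\le3\sigma\sqrt{n/q}.
\]
By Cauchy--Schwarz, the last sum in \eqref{eq:dec} has norm at most $\sigma\sqrt{2fn}$. Therefore
\[
\|F(y)-\bar y\|\le3\sigma\big(3\sqrt{f\alpha/q}+\sqrt{2\alpha}\big)\le3(3+\sqrt2)\sqrt\kappa\,\sigma\le14\sqrt\kappa\,\sigma .
\]

(ii) The right side of \eqref{eq:dec} has at most $3f$ nonzero terms, each of norm at most $2b$.

(iii) Primes denote quantities computed from $y'$. Since $\sum_iw_i(y_i-F(y))=0$,
\begin{equation}\label{eq:diffF}
F(y')-F(y)=\frac1{W'}\sum_iw_i'(y_i'-y_i)+\frac1{W'}\sum_i(w'_i-w_i)(y_i-F(y)).
\end{equation}
The first term has norm at most $\delta+3\zeta/n$. By Lemma~\ref{lem:r}(i) and $w_jr_j\le\lambda$,
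\[
\|y_i-F(y)\|\le r_i+n\lambda/W\le4\varrho_i .
\]
Put $\Delta=2\delta+2\zeta/q$. Lemma~\ref{lem:r}(iii) and (Q1) give $|\lambda-\lambda'|\le\Delta$ and $|\varrho_i-\varrho_i'|\le\Delta+\zeta\one_{i=a}$. The identity $(w'_i-w_i)\varrho_i=w_i'(\varrho_i-\varrho_i')+\lambda'-\lambda$ then yields
\[
|w_i'-w_i|\,\varrho_i\le2\Delta+\zeta\one_{i=a}.
\]
At most $4f$ indices have $w_i\ne w_i'$. So the second term of \eqref{eq:diffF} has norm at most $\frac{12}n(8f\Delta+\zeta)$. In total,
\[
\|F(y')-F(y)\|\le(1+192\alpha)\delta+\frac{15\zeta}n+\frac{192\alpha\zeta}q\le(1+192\alpha)\delta+\frac{207\zeta}s .\qedhere
\]
\end{proof}

\section{Deferred Proofs of the Upper Bounds}\label{app:ub}

It suffices to treat the strongly convex case. In the convex case, the regularized loss is $(1/\tau)$-strongly convex, and its gradient is bounded by $2C$ on the restricted domain. The regularizer cancels in \eqref{eq:het}. By Lemma~\ref{lem:prox}(iii), the restricted domain contains $\prox_{\tau\hR_\cH}(\theta_0)$, so the minimum of the regularized honest risk there is $\hR^\star$. The regularizer is nonnegative, so the optimization bound transfers to $\hR_\cH$.

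For stability we bound the distance between the two outputs. Multiplying by $C$ then bounds the difference of the original losses. From now on $\gamma\mu=400\alpha\le200$. Note that $\alpha\le\kappa$ and $B^2/\gamma=400\kappa G^2/\mu$.

\subsection{Proof of Theorem~\ref{thm:res}}

Assume \eqref{eq:het}. All bounds below hold for arbitrary Byzantine replies.

\paragraph{Phase I.}
Let $\theta^\star$ minimize $\hR_\cH$, and put $U_t=\overline M_\gamma(\theta_t)-\hR^\star$. Let $y_i$, for $i\in\cH$, be the honest replies in round $t$, with mean $\bar y$. Using these points in the minima that define $\overline M_\gamma(\theta_{t+1})$ gives
\begin{equation}\label{eq:descent}
U_{t+1}\le U_t-\frac{\|\theta_t-\bar y\|^2}{2\gamma}+\frac{\|\theta_{t+1}-\bar y\|^2}{2\gamma}.
\end{equation}
The objective minimized by $y_i$ is $(\mu+1/\gamma)$-strongly convex. Its value at $\theta^\star$ therefore exceeds its minimum by at least $\frac{1+\gamma\mu}{2\gamma}\|\theta^\star-y_i\|^2$. Averaging over $\cH$, and applying the inequalities of Jensen and Young, we get
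\[
U_t\le\frac{\|\theta^\star-\theta_t\|^2-(1+\gamma\mu)\|\theta^\star-\bar y\|^2}{2\gamma}
\le\Big(1+\frac1{\gamma\mu}\Big)\frac{\|\theta_t-\bar y\|^2}{2\gamma}.
\]
Lemmas~\ref{lem:F}(i) and~\ref{lem:het} give $\|\theta_{t+1}-\bar y\|\le14\sqrt\kappa\,\gamma G/(1+\gamma\mu)$. Substituting both bounds in \eqref{eq:descent} yields
\[
U_{t+1}\le\frac{U_t}{1+\gamma\mu}+\frac{98\kappa\gamma G^2}{(1+\gamma\mu)^2}.
\]
By strong convexity, $U_0\le\hR_\cH(\theta_0)-\hR^\star\le C^2/(2\mu)$. Define $V_k=M_{\gamma_k}(x_k)-\hR^\star$. Solving the recursion and adding the term $\gamma G^2/2$ from Lemma~\ref{lem:het}, we obtain
\begin{equation}\label{eq:V0}
V_0\le(1+\gamma\mu)^{-T}\frac{C^2}{2\mu}+\frac{298\kappa G^2}\mu .
\end{equation}
For our choice of $T$, this gives $V_0\le300\kappa G^2/\mu=\frac34B^2/\gamma$.

\paragraph{Phase II: the errors are summable.}
Define
\[
p_k=\prox_{\gamma_k\hR_\cH}(x_k),\quad d_k=\frac{\|x_k-p_k\|}{\Lambda_k},\quad
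\bar u_k=\frac1n\sum_iu_{i,k},\quad e_k=\frac1n\sum_iu_{i,k}(y_{i,k}-p_k).
\]
Then \eqref{eq:step} reads
\begin{equation}\label{eq:form}
x_{k+1}=p_k+(1-\bar u_k)(x_k-p_k)+e_k .
\end{equation}
Let $\beta_k=2^{-k}B/\Lambda_k=(3/4)^k/100$, so that $\sum_k\beta_k\le0.04$. By Lemmas~\ref{lem:het} and~\ref{lem:r}(ii),
\begin{equation}\label{eq:close}
\frac1h\sum_{i\in\cH}\|y_{i,k}-p_k\|\le\beta_k\Lambda_k,\qquad
\big|r_{i,k}-\|y_{i,k}-p_k\|\big|\le\beta_k\Lambda_k\quad\text{for all }i\in[n].
\end{equation}
The function $t\mapsto(1-t)_+$ is nonincreasing. Hence each worker satisfies $\sum_ku_{i,k}c_{i,k}\le\int_0^1(1-t)\,dt=\frac12$. Since $r_{i,k}\le\Lambda_kc_{i,k}$, it follows from \eqref{eq:close} that
\begin{equation}\label{eq:esum}
\sum_k\frac{\|e_k\|}{\Lambda_k}\le\frac1n\sum_i\sum_ku_{i,k}c_{i,k}+\sum_k\beta_k\le0.54 .
\end{equation}

\paragraph{Phase II: the honest workers keep their credit.}
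We show by induction that $\bar u_k\ge2/5$ for all $k<N$. Since $\|x_0-p_0\|^2\le2\gamma V_0\le\frac32B^2$, we have $d_0\le0.02$. Suppose that $\bar u_j\ge2/5$ for all $j<k$, which is vacuous for $k=0$. Lemma~\ref{lem:half} and \eqref{eq:form} give
\[
d_{j+1}\le0.9\,d_j+1.5\,\|e_j\|/\Lambda_j\qquad(j<k).
\]
Summing and using \eqref{eq:esum}, we get $\sum_{j\le k}d_j\le10(0.02+0.81)=8.3$. By \eqref{eq:close}, the average honest charge in round $j$ is at most $2\beta_j+(\beta_j+d_j)/100$. Hence
\[
\frac1h\sum_{i\in\cH}\sum_{j\le k}c_{i,j}\le2.01\cdot0.04+0.083<\frac15 .
\]
It follows that $\bar u_k\ge\frac hn\cdot\frac45\ge\frac25$, which completes the induction.

\paragraph{The final iterate.}
Lemma~\ref{lem:half} now applies in every round, so $V_{k+1}\le V_k+4\|e_k\|^2/\gamma_k$. We have $\Lambda_k^2/\gamma_k=(8/9)^k\Lambda_0^2/\gamma\le\Lambda_0^2/\gamma$. With \eqref{eq:esum}, this gives
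\[
V_N\le V_0+4(0.54)^2\Lambda_0^2/\gamma\le V_0+4.8\cdot10^6\,\kappa G^2/\mu .
\]
Finally,
\begin{equation}\label{eq:last}
\hR_\cH(x_N)-\hR^\star\le\hR_\cH(p_N)-\hR^\star+C\|x_N-p_N\|\le V_N+\gamma_NC^2/2 .
\end{equation}
Our choice of $N$ gives $\gamma_NC^2/2\le\gamma G^2/2\le200\kappa G^2/\mu$. The total is at most $5\cdot10^6\kappa G^2/\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:byz-ub}}

In this proof and the next, \eqref{eq:het} is not assumed. Primes denote the run on $\cS'$. The differing sample belongs to worker $a$, so $\|\nabla\hR_a-\nabla\hR_a'\|\le2C/m$.

By Lemma~\ref{lem:F}(ii), each iterate of Phase I is within $18\alpha\gamma C$ of the mean of the honest replies. Lemma~\ref{lem:prox}(i) and $1/h\le2\alpha$ give
\[
\|\theta_{t+1}-\theta'_{t+1}\|\le\frac{\|\theta_t-\theta_t'\|}{1+\gamma\mu}+\frac{2\gamma C}{hm}+36\alpha\gamma C
\le\frac{\|\theta_t-\theta_t'\|}{1+\gamma\mu}+40\alpha\gamma C .
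\]
Thus $\|\theta_T-\theta_T'\|\le40\alpha C(1+\gamma\mu)/\mu\le8040\,\alpha C/\mu$. In Phase II each run moves by at most $\sum_k\gamma_kC\le800\,\alpha C/\mu$. The outputs are therefore within $10^4\alpha C/\mu$ of each other. \qed

\subsection{Proof of Theorem~\ref{thm:pois-ub}}

Put $\zeta=2\gamma C/m\le400C/(\mu m)$. Each poisoned worker uses the same strongly convex risk in both runs, so Lemma~\ref{lem:prox}(i) applies to all $n$ workers.

\paragraph{Phase I.}
The two replies of worker $i$ differ by at most $(\|\theta_t-\theta_t'\|+\zeta\one_{i=a})/(1+400\alpha)$. By Lemma~\ref{lem:F}(iii),
\[
\|\theta_{t+1}-\theta'_{t+1}\|\le\frac{(1+192\alpha)\|\theta_t-\theta_t'\|+207\zeta/s}{1+400\alpha}.
\]
Both runs start at $\theta_0$. So, for every $T$,
\begin{equation}\label{eq:ph1}
\|\theta_T-\theta_T'\|\le\frac{207\zeta}{208\alpha s}\le\frac{800C}{\mu sm}.
\end{equation}

\paragraph{Phase II: sensitivity of the credits.}
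Let $\delta_k=\|x_k-x_k'\|$ and $E_k=\max_{j\le k}\delta_j+\zeta/s$. Lemma~\ref{lem:prox}(i) gives
\begin{equation}\label{eq:replies}
\|y_{i,k}-y'_{i,k}\|\le\delta_k+2^{-k}\zeta\one_{i=a}.
\end{equation}
By \eqref{eq:charge} and Lemma~\ref{lem:r}(iii),
\[
\Lambda_j|c_{i,j}-c_{i,j}'|\le2\delta_j+\frac\zeta s+\zeta\one_{i=a}+\frac{2\delta_j+\zeta\one_{i=a}}{100}\le3E_j+2\zeta\one_{i=a}.
\]
Since $\sum_{j\le k}\Lambda_k/\Lambda_j\le3$ and $E_j$ is nondecreasing, we obtain
\begin{equation}\label{eq:du}
\Lambda_k|u_{i,k}-u'_{i,k}|\le9E_k+6\zeta\one_{i=a}.
\end{equation}

\paragraph{Phase II: the charges bound the expansion.}
Define
\[
b_{i,k}=c_{i,k}\one_{u_{i,k}>0}+c'_{i,k}\one_{u'_{i,k}>0},\qquad \bar b_k=\frac1n\sum_ib_{i,k}.
\]
A credit is positive only while the total charge, including the current one, is below $1$. Therefore
\begin{equation}\label{eq:bsum}
\sum_kb_{i,k}\le2\quad\text{for every }i,\qquad\text{and}\qquad\sum_k\bar b_k\le2 .
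\end{equation}
Fix $k$. Let $v_i=\min\{u_{i,k},u'_{i,k}\}$ and $\bar v=\frac1n\sum_iv_i\in[0,1]$. By \eqref{eq:step},
\begin{align*}
x_{k+1}-x'_{k+1}={}&(1-\bar v)(x_k-x_k')+\frac1n\sum_iv_i(y_{i,k}-y'_{i,k})\\
&+\frac1n\sum_i\Big[(u_{i,k}-v_i)(y_{i,k}-x_k)-(u'_{i,k}-v_i)(y'_{i,k}-x'_k)\Big].
\end{align*}
By \eqref{eq:replies}, the right side of the first line has norm at most $\delta_k+2^{-k}\zeta/n$. In the second line, $u_{i,k}-v_i$ vanishes unless $u_{i,k}>0$, and $\|y_{i,k}-x_k\|\le100\Lambda_kc_{i,k}$ by \eqref{eq:charge}. The same holds with primes. So the $i$th bracket has norm at most $100\,b_{i,k}\Lambda_k|u_{i,k}-u'_{i,k}|$. With \eqref{eq:du}, this gives
\[
E_{k+1}\le(1+900\,\bar b_k)E_k+(2^{-k}+600\,b_{a,k})\frac\zeta n .
\]
By \eqref{eq:bsum}, the product $\prod_k(1+900\bar b_k)$ is at most the absolute constant $K_0=e^{1800}$. Using \eqref{eq:ph1} to bound $\delta_0$, we conclude that
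\[
\delta_N\le K_0\Big(\delta_0+\frac\zeta s+\frac{1202\,\zeta}n\Big)=\cO\Big(\frac C{\mu sm}\Big).
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:agn}}

Assume \eqref{eq:het} for some $G$. The quantity $B$ is now used only in the analysis. By \eqref{eq:V0}, $V_0\le\frac{C^2}{2\mu nm}+298\kappa G^2/\mu$. Lemmas~\ref{lem:F}(i) and~\ref{lem:het} give
\[
\|x_{k+1}-p_k\|\le(14\sqrt\kappa+1)\gamma_kG\le15\cdot2^{-k}B .
\]
Lemma~\ref{lem:half} with $t=0$ then gives $V_{k+1}\le V_k+900\cdot2^{-k}B^2/\gamma$. Summing and applying \eqref{eq:last}, with $\gamma_N\le200/(\mu nm)$, proves the bound on $\rho$.

For stability, \eqref{eq:replies} and Lemma~\ref{lem:F}(iii) give $\delta_{k+1}\le(1+192\alpha)\delta_k+207\cdot2^{-k}\zeta/s$. Hence $\delta_N\le e^{192\alpha N}(\delta_0+414\zeta/s)$. We conclude with \eqref{eq:ph1} and $e^{192\alpha N}\le(2nm)^{300\alpha}$. \qed

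\section{Deferred Proofs of the Lower Bounds}\label{app:lb}

On \eqref{eq:hard}, $\nabla\hR_i(0)$ is the sample mean of worker $i$. The left side of \eqref{eq:het} is the variance of the honest sample means. When all workers follow the protocol, the law of the output depends on the $n$ datasets and not on which workers are called honest.

\begin{lemma}\label{lem:hard}
On \eqref{eq:hard}, consider an algorithm that is $(G,\rho)$-resilient under poisoning, with $\rho=\tau C^2/128$.
\begin{enumerate}
\item[(i)] Suppose that all workers follow the protocol and that $\cS$ satisfies \eqref{eq:het}. Let $\bar z$ be the mean of $\cS$. If $\bar z\ge C/4$, then $\E\hat\theta\le-\omega/6$. If $\bar z\le-C/4$, then $\E\hat\theta\ge\omega/6$.
\item[(ii)] Suppose that, under some attack, the mean outputs on two honest datasets that differ in one sample differ by $\Delta$. Then the uniform stability is at least $C|\Delta|/2$.
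\end{enumerate}
\end{lemma}
\begin{proof}
(i) By symmetry, let $\bar z\ge C/4$. In the strongly convex case, the excess risk is $(\hat\theta+\tau\bar z)^2/(2\tau)$. So $\E\hat\theta\le-\tau\bar z+\sqrt{2\tau\rho}\le-\omega/4$. In the convex case, $\hR^\star=-\tau\bar z^2/2$. So $\E\hat\theta\le-\tau\bar z/2+\rho/\bar z\le-3\omega/16$.

(ii) The expected loss difference at $z$ is $z\Delta+c$, with $c$ independent of $z$. Its absolute value is at least $C|\Delta|/2$ at one of $z=\pm C/2$. Exchanging the two datasets reverses its sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:byz-lb}]
Partition $[n]$ into $\lceil n/f\rceil\le3/(2\alpha)$ blocks of size at most $f$. Start with all samples equal to $-C/2$, and switch the blocks to $C/2$ one at a time. By Lemma~\ref{lem:hard}(i), the mean output changes by at least $\omega/3$ in total. So two consecutive configurations, labeled $0$ and $1$, have mean outputs $\psi_0,\psi_1$ with $|\psi_0-\psi_1|\ge2\alpha\omega/9$.

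Declare Byzantine a set of $f$ workers that contains the block on which these configurations differ. Both configurations then have the same honest data $\cS$. Obtain $\cS'$ by changing the sign of one sample, which changes an honest gradient at $0$. Let $\psi'$ be the mean output on $\cS'$ when the Byzantine workers follow the protocol with their data from configuration $0$. Choose $b\in\{0,1\}$ with $|\psi_b-\psi'|\ge\alpha\omega/9$.

The attack is as follows. If the observed gradients are those of $\cS$, follow the protocol with the data of configuration $b$. Otherwise use configuration $0$. Lemma~\ref{lem:hard}(ii) gives $\eb\ge C\alpha\omega/18=\alpha\tau C^2/36$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pois-lb}]
Give $f$ workers only the value $-C/2$, and give $f$ others only the value $C/2$. The remaining $s$ workers start with all samples equal to $-C/2$. Switch their $sm$ samples to $C/2$ one at a time.

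At the start, $h$ workers hold only $-C/2$, and they could be the honest set. So the mean output is at least $\omega/6$. In the same way, it is at most $-\omega/6$ at the end. Some switch therefore changes it by at least $\omega/(3sm)$. For this switch, declare the first $f$ workers poisoned. Their data is fixed, and the changed sample is honest. Lemma~\ref{lem:hard}(ii) gives $\ep\ge C\omega/(6sm)=\tau C^2/(12sm)$.
\end{proof}

\begin{remark}\label{rem:opt}
The known two-point argument \citep{karimireddy22,allouah23} shows that the error in Theorem~\ref{thm:res} has the optimal order. Consider the strongly convex case of \eqref{eq:hard}, and suppose that $x:=Gh/\sqrt{fs}\le C/2$. Give $h$ workers only the value $0$ and the other $f$ workers only the value $x$. The honest set could contain none or all of the latter. Both choices satisfy \eqref{eq:het}, and their minimizers are $\sqrt\kappa\,G/\mu$ apart. Hence $(G,\rho)$-resilience requires $\rho\ge\kappa G^2/(8\mu)$.
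\end{remark}

\section{Deferred Proofs from Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
The first claim follows from Proposition~\ref{prop:gen} and Theorem~\ref{thm:pois-ub}. When \eqref{eq:het} holds, Theorem~\ref{thm:res} gives $\hR_\cH(\hat\theta)-\hR^\star\le K\kappa\tau G^2$. Otherwise this difference is at most $2\tau C^2$, because the objective used by $\cA^\star$ is $(1/\tau)$-strongly convex with gradient bounded by $2C$. Thus
\[
\E R_\cH(\hat\theta)\le\E\hR^\star+K\kappa\tau G^2+2\pi\tau C^2+|\gen| .
\]
Finally, $\E\hR^\star\le R_\cH(u)$, with $\|u-\theta_0\|^2/(2\tau)$ added in the convex case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{Step 1: an influential block.}
A configuration assigns a sign $\sigma_i$ to each worker. The samples of worker $i$ are $\frac{3C}8\sigma_i+\frac C8\xi$, with independent uniform signs $\xi$. Suppose that all $\sigma_i$ are equal, and fix any $\cH$. The variance of the honest sample means has expectation at most $C^2/(64m)$. By Markov's inequality, \eqref{eq:het} fails with probability at most $1/64$.

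If all $\sigma_i=1$, Lemma~\ref{lem:hard}(i) therefore gives $\E\hat\theta\le-\frac{63}{64}\cdot\frac\omega6+\frac\omega{64}\le-\frac\omega8$. If all $\sigma_i=-1$, then $\E\hat\theta\ge\omega/8$. Switch blocks as in the proof of Theorem~\ref{thm:byz-lb}. We find two configurations, labeled $0$ and $1$, that agree on a set of $h$ workers and whose mean outputs differ by at least $\alpha\omega/6$. From now on $\cH$ is this set.

\emph{Step 2: three laws and two attacks for each.}
Put $\nu=(hm)^{-1/2}$. For $\beta\in\{-\nu,0,\nu\}$, let $P_\beta$ be the law under which the $hm$ honest signs $\xi$ are independent with mean $\beta$. Let $Y$ be the vector of honest sample means, which the attacker observes. It determines the average $\bar\xi$ of the honest signs. Under $P_\beta$,
\[
R_\cH(\theta)-\hR_\cH(\theta)=\tfrac C8(\beta-\bar\xi)\,\theta .
\]
In \emph{behavior $b$}, the Byzantine workers draw fresh data from configuration $b$ and follow the protocol. Let $\psi_b(Y)$ be the conditional mean of the output given $Y$ under this behavior. The conditional law of $\cS$ given $Y$ does not depend on $\beta$, so neither does $\psi_b$. By Step 1, $\E_{P_0}|\psi_0-\psi_1|\ge\alpha\omega/6$.

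For each $\beta$, consider the attack that chooses $b$ to maximize $(\beta-\bar\xi)\psi_b(Y)$, and the attack that chooses $b$ to minimize it. Their generalization errors $\mathcal E^+_\beta$ and $\mathcal E^-_\beta$ satisfy
\begin{equation}\label{eq:gendiff}
\mathcal E_\beta^+-\mathcal E_\beta^-=\tfrac C8\,\E_{P_\beta}\big[|\beta-\bar\xi|\,|\psi_0-\psi_1|\big].
\end{equation}

\emph{Step 3: a pointwise inequality.}
We claim that every sign vector $\xi$ satisfies
\[
\sum_{\beta\in\{-\nu,0,\nu\}}P_\beta(\xi)\,|\beta-\bar\xi|\ge\frac\nu2P_0(\xi).
\]
If $|\bar\xi|\ge\nu/2$, the term $\beta=0$ suffices. Otherwise $|\beta-\bar\xi|\ge\nu/2$ for both $\beta=\pm\nu$. Since $hm\ge2$,
\[
P_\nu(\xi)+P_{-\nu}(\xi)\ge2\sqrt{P_\nu(\xi)P_{-\nu}(\xi)}=2\Big(1-\frac1{hm}\Big)^{hm/2}P_0(\xi)\ge P_0(\xi),
\]
which proves the claim. Summing \eqref{eq:gendiff} over $\beta$ now gives
\[
\sum_\beta(\mathcal E_\beta^+-\mathcal E_\beta^-)\ge\frac{C\nu}{16}\,\E_{P_0}|\psi_0-\psi_1|\ge\frac{C\nu\alpha\omega}{96}.
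\]
One of the six errors therefore has absolute value at least $C\nu\alpha\omega/576=\alpha\tau C^2\nu/1152$.
\end{proof}

\end{document}
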